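# Sharp Information Criteria for Every Sparsity Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information criteria for structured sparse regression penalize a model through a norm or a code length. Existing theory mostly says when such penalties are large enough. We prove the converse, with the exact constant, for every family of admissible supports and for correlated designs with bounded sparse eigenvalues. First, overfitting is governed by a conditional Kraft inequality. Second, the worst-case risks of *any* estimator satisfy Kraft's inequality. Third, an explicit Generalized Information Criterion (GIC) attains every risk profile that this inequality allows. The three statements hold up to a factor $1+\epsilon$ and a term proportional to the model size. In particular, the minimax prediction risk over any $N$ supports of size at most $k$ is $(2+o(1))\log N$ times the noise variance when $\log N\gg k$. The selection threshold extends to generalized linear models.

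## 1 Introduction

### 1.1 Overview

In this paper we determine how a sparsity pattern should enter an information criterion. A *pattern* is any family of admissible supports, such as unions of overlapping groups, hierarchical interaction models, or connected subgraphs of a network.

Mendes and Pinto [16] pose this question. They propose the penalty $a_n\Psi^2(\mathcal M)$, where $\Psi$ is the subspace compatibility constant of a decomposable norm, and give sufficient conditions for consistency. This leaves open whether a smaller penalty, or a different procedure altogether, could do better.

Penalties are usually calibrated by a union bound. That bound ignores both the overlap between supports and the correlation between regressors, so one would expect it to be wasteful for many patterns. We show that, under sparse eigenvalue conditions, it is sharp for all patterns. The largest projection of pure noise onto any $N$ models of size $k\ll\log N$ has squared length $(2+o(1))\log N$, however the models overlap.

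### 1.2 Literature review

Barron, Birgé and Massart [3] show that penalties built from weights satisfying Kraft's inequality yield oracle inequalities. Huang, Zhang and Metaxas [11] apply code lengths to structured sparsity. Leung and Barron [15] obtain the remainder $4\log(1/\pi_S)$, for arbitrary designs, by averaging models with prior weights $\pi_S$. Sufficient conditions for selection consistency appear in [7, 13, 16] and, recently, for a descriptive-complexity criterion under correlated designs, in [23].

Less is known about necessity. Birgé and Massart [4] find minimal penalties for particular collections, including complete variable selection with an orthonormal design; Arlot [2] surveys later work. For unstructured sparsity, the minimax risk $2k\log(p/k)$ is known for orthonormal designs [8], where penalized least squares attains it [22], and for isotropic Gaussian designs [19]. For correlated designs, the bounds of [18] match up to ratios of sparse eigenvalues.

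The closest work is that of Abramovich and Grinshtein [1], who allow arbitrary structural constraints. They prove an upper bound of order $k+\log N$ and a lower bound that matches it up to a logarithmic factor.

For orthonormal designs, our maximal inequality has two antecedents. Talagrand's minoration for exponential processes [20] gives its order of magnitude. Hazan and Jaakkola [10] bound a log-partition function by a maximum of sums of independent Gumbel variables. Both rely on independent coordinates.

### 1.3 Contribution

We answer three questions for an arbitrary pattern.

**(a) Which penalties are consistent?** The probability of overfitting lies between two Kraft sums over the supersets of the true model (Theorem 2). This gives a sharp threshold in linear and generalized linear models (Theorems 3 and 6).

**(b) Can any procedure beat a code length?** No. The risks of every estimator satisfy Kraft's inequality (Theorem 4).

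**(c) Which criterion is optimal?** One should charge a set of variables $-2\log$ of the total weight of the admissible supports that *contain* it (Theorem 5). Every estimator is matched by a GIC of this form, simultaneously on all models (Corollary 1).

These results remove the logarithmic gap in [1] and identify the constant. To our knowledge, the constant is new for correlated designs even without structure.

The variance is assumed known, and models are spanned by regressors, so low rank matrices are not covered. When $\log N=O(k)$ we obtain the order of the risk but not its constant. We make no claim about computation.

### 1.4 Notation

The design $X\in\mathbb R^{n\times p}$ has columns $x_1,\dots,x_p$, and $\|\cdot\|$ is the Euclidean norm. For $S\subseteq[p]=\{1,\dots,p\}$, let $\mathcal M_S$ be the span of $\{x_j:j\in S\}$. Let $P_S$ be the orthogonal projection onto it, and $P_S^\perp=I-P_S$. Logarithms are natural, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

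## 2 Problem Formulation

We observe
$$y=\mu+g,\qquad g\sim N(0,I_n),$$
with a fixed design, and $p$ may exceed $n$. A **pattern** $\mathfrak M$ is a family of $N\ge1$ nonempty subsets of $[p]$, and $k$ is the size of its largest member. Nothing else is assumed about its structure.

The **risk profile** of an estimator $\tilde\mu$ is
$$r_{\tilde\mu}(S)=\sup_{\mu\in\mathcal M_S}\mathbb E\|\tilde\mu-\mu\|^2,\qquad S\in\mathfrak M .$$

### 2.1 Generalized Information Criteria

Given a nonnegative penalty, set
$$\mathrm{GIC}(S)=\|P_S^\perp y\|^2+\mathrm{pen}(S).$$
The criterion selects a minimizer $\widehat S$ and estimates $\mu$ by $\hat\mu=P_{\widehat S}\,y$. Unless stated otherwise, the candidates are $\mathfrak M\cup\{\emptyset\}$.

### 2.2 The containment penalty

Let $\mathfrak M^\downarrow$ collect all subsets of members of $\mathfrak M$.

**Definition (Containment GIC).** Given weights $\pi_S>0$ with $\sum_{S\in\mathfrak M}\pi_S\le1$ and constants $\epsilon,A>0$, put
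$$\ell(T)=-\log\sum_{S\in\mathfrak M:\,S\supseteq T}\pi_Se^{-A|S|},\qquad \mathrm{pen}(T)=2(1+\epsilon)\ell(T).$$
The containment GIC uses this penalty and minimizes over $\mathfrak M^\downarrow$.

The function $\ell$ is nondecreasing under inclusion, and
$$\ell(T)\ge A|T|\quad(T\in\mathfrak M^\downarrow),\qquad \ell(S)\le\log(1/\pi_S)+A|S|\quad(S\in\mathfrak M).\tag{1}$$

Allowing incomplete supports matters. Take an orthonormal design and let $\mathfrak M$ consist of the singletons. If the signal is slightly below $\sqrt{2\log p}$, least squares over $\mathfrak M$ misses it and also fits a noise variable. Its loss is then close to $4\log p$, twice the minimax risk.

## 3 Main Results

### 3.1 Assumptions

**Assumption (A1).** For some $\kappa>0$, $\|X\theta\|^2\ge\kappa\|\theta\|^2$ whenever $\theta$ is supported in a member of $\mathfrak M$.

**Assumption (A2).** For some $L$ and some integer $K\ge k$, $\|X\theta\|^2\le L\|\theta\|^2$ whenever $\theta$ has at most $K$ nonzero entries.

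The value $K=\infty$ is allowed. Write
$$\rho=L/\kappa\ge1,\qquad \delta=\sqrt{\rho k/K}.$$
The ratio $\rho$ need not be close to one. The non-asymptotic results use a tolerance $\epsilon\in(0,1)$ and a sufficiently large constant $A=A(\epsilon,\rho)$, which depends on nothing else.

**Assumption (A3).** $K\ge Ak$.

For asymptotic statements we replace it by the following.

**Assumption (A3′).** Along the sequence of problems, $\rho$ is bounded and $K/k\to\infty$.

For example, suppose the rows of $X$ are independent $N(0,\Sigma)$, the condition number of $\Sigma$ is bounded, and $k\log(ep/k)=o(n)$. Standard sparse eigenvalue bounds then give (A1), (A2) and (A3′) with probability tending to one.

Some condition like $K/k\to\infty$ is needed for the constant. For singletons and unit columns with common correlation $r\in(0,1)$, the largest squared projection of the noise is $(2(1-r)+o_P(1))\log p$.

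### 3.2 The best fit to pure noise

**Theorem 1 (Sharpness of the union bound).** Suppose (A1) and (A2) hold, and let $Z=\max_{S\in\mathfrak M}\|P_Sg\|$. Then
$$(1-\delta)\sqrt{2\log N}-8\sqrt{\rho k}\ \le\ \mathbb EZ\ \le\ \sqrt{2\log N}+\sqrt k .$$
Moreover, for every $0<\eta\le1/2$,
$$\mathbb P\Big(Z\ge(1-\delta)\sqrt{2\log(N/\eta)}-9\sqrt{\rho k}\Big)\ge\eta .$$

The proof reads the noise as a coded message and decodes a support from it, one variable at a time. A variable with conditional inclusion probability $q$ is included when its score exceeds roughly $\sqrt{2\log(1/q)}$ in absolute value. The squared scores therefore add up to about twice the code length. After each decision we modify the noise so that it is again exactly Gaussian, and we show that these modifications are negligible in total.

### 3.3 Model Selection with GIC

Let $\mu\in\mathcal M_{S_*}$, with $S_*\in\mathfrak M\cup\{\emptyset\}$. For members $S\supsetneq S_*$, write
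$$\Delta_S=\mathrm{pen}(S)-\mathrm{pen}(S_*),\qquad d_S=|S\setminus S_*|.$$
Define
$$P_{\rm over}=\mathbb P\big(\mathrm{GIC}(S)\le\mathrm{GIC}(S_*)\text{ for some member }S\supsetneq S_*\big).$$
We assume that such members exist and that all $\Delta_S>0$. Otherwise $P_{\rm over}$ is trivially $0$ or $1$.

**Theorem 2 (Conditional Kraft inequality).** Under (A1)–(A3),
$$\min\Big\{\frac12,\ \sum_{S\supsetneq S_*}e^{-(1+\epsilon)\Delta_S/2-Ad_S}\Big\}\ \le\ P_{\rm over}\ \le\ \sum_{S\supsetneq S_*}e^{-(1-\epsilon)\Delta_S/2+Ad_S}.$$
For every $\mu\in\mathcal M_{S_*}$ we have $\mathbb P(\widehat S\ne S_*)\ge P_{\rm over}$.

Conversely, let $\eta\in(0,1)$ and $\omega=\sqrt{k+1}+\sqrt{2\log((N+1)/\eta)}$. If $\|P_S^\perp\mu\|>3\omega+\sqrt{\mathrm{pen}(S_*)}$ for all candidates $S\not\supseteq S_*$, then $\mathbb P(\widehat S\ne S_*)\le P_{\rm over}+\eta$.

Thus a penalty is consistent for sufficiently strong identifiable signals exactly when $P_{\rm over}\to0$. Let $\alpha\ge0$ be the unique solution of
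$$\sum_{S\supsetneq S_*}e^{-\alpha\Delta_S/2}=1.\tag{2}$$

**Theorem 3 (Consistency threshold).** Suppose (A1), (A2) and (A3′) hold, and $\min_S\Delta_S/d_S\to\infty$.

1. If $\limsup\alpha<1$, then $P_{\rm over}\to0$.
2. If $\liminf\alpha>1$, then $P_{\rm over}\to1$.

### 3.4 Optimality of the GIC

**Theorem 4 (Every estimator pays a code length).** Under (A1)–(A3), every estimator $\tilde\mu$ satisfies
$$\sum_{S\in\mathfrak M}\exp\Big\{-\frac{1+\epsilon}2\,r_{\tilde\mu}(S)-A|S|\Big\}\le1 .$$

**Theorem 5 (Oracle inequality).** Under (A1)–(A3), the containment GIC satisfies, for every $\mu\in\mathbb R^n$,
$$\mathbb E\|\hat\mu-\mu\|^2\le(1+\epsilon)\min_{T\in\mathfrak M^\downarrow}\big\{\|P_T^\perp\mu\|^2+\mathrm{pen}(T)\big\}+A .$$

**Corollary 1 (A GIC matches any estimator).** Under (A1)–(A3), for every estimator $\tilde\mu$ there is a containment GIC such that
$$r_{\hat\mu}(S)\le(1+\epsilon)^3\,r_{\tilde\mu}(S)+17A|S|\qquad\text{for all }S\in\mathfrak M .$$

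*Proof.* Discard the members with infinite risk. Take the summands of Theorem 4 as weights, and apply Theorem 5 and (1). ∎

**Corollary 2 (Exact minimax risk).** Suppose (A1), (A2) and (A3′) hold, and $(\log N)/k\to\infty$. Then
$$\inf_{\tilde\mu}\max_{S\in\mathfrak M}r_{\tilde\mu}(S)=(2+o(1))\log N .$$
The containment GIC with $\pi_S=1/N$ and $\epsilon\to0$ slowly attains this risk.

*Proof.* Theorem 4 gives $(1+\epsilon)\max_Sr_{\tilde\mu}(S)\ge2\log N-2Ak$. Theorem 5 and (1) give the matching upper bound. ∎

The order of the risk requires neither (A3) nor a large $N$.

**Corollary 3.** Suppose only that $\kappa\|\theta\|^2\le\|X\theta\|^2\le L\|\theta\|^2$ for $\theta$ supported in a union of two members. Then the minimax risk is at least $c(\kappa/L)(k+\log N)$, for a universal $c>0$.

## 4 Examples

Throughout this section, the design satisfies the assumptions of the result being applied.

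### 4.1 Penalties induced by a norm

Let $\Phi$ be any norm on $\mathbb R^p$, decomposable or not, with dual $\Phi^*$. Using the prediction norm as the error norm, its compatibility constant is
$$\Psi(S)=\sup\{\Phi(\theta)/\|X\theta\|:\ \theta\neq0\text{ supported in }S\}.$$
As in [16], consider the penalty $a\Psi^2(S)$, calibrated so that $\mathbb P(\Phi^*(X^\top g)\ge\sqrt a)\le\eta<1/2$.

Since $\|P_Sg\|\le\Phi^*(X^\top g)\Psi(S)$, we have $P_{\rm over}\le\eta$ at $S_*=\emptyset$. Theorem 2 gives
$$\sum_{S\in\mathfrak M}\exp\Big\{-\frac{1+\epsilon}2\,a\Psi^2(S)-A|S|\Big\}\le\eta .$$
So every calibrated norm penalty is a code length, although its definition counts nothing.

Conversely, suppose the members cover $[p]$ and $\sum\pi_S\le1$. Put
$$\omega_S=\sqrt{|S|}+\sqrt{2\log\frac1{\eta\pi_S}},\qquad \Phi^*(z)=\max_{S\in\mathfrak M}\frac{\|(X_S^\top X_S)^{-1/2}z_S\|}{\omega_S}.$$
This is the dual of a latent group norm [12]. Cauchy–Schwarz gives $\Psi(S)\le\omega_S$, and the union bound shows that $a=1$ is calibrated. Norms and codes therefore give the same penalties, to the accuracy of our theorems.

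### 4.2 Generalized Linear Models with Group Sparsity

Let the $y_i$ be independent, with densities $\exp\{y\vartheta_i-b(\vartheta_i)\}$ from a fixed nondegenerate exponential family. Suppose $\vartheta=X\theta^*$ with $\theta^*$ supported in $S_*$. Suppose also that all $\vartheta_i$ lie in a fixed compact subset of the interior of the natural parameter space.

Replace the residual sum of squares in the GIC by $-2$ times the maximized log-likelihood. Let $h$ be the largest diagonal entry of the matrices $P_S$, $S\in\mathfrak M$. For bounded covariates with $\kappa$ of order $n$, we have $h=O(k/n)$.

**Theorem 6.** Theorem 3 holds in this model, for every pattern, provided $h\,(\max_S\Delta_S+|S_*|^3)\to0$.

As an illustration, take $G$ disjoint groups of size $m$, and let $\mathfrak M$ consist of the unions of at most $s$ groups. Charge $a$ per group, as in [16], with $a/m\to\infty$. Suppose $S_*$ has $s_*<s$ groups, and put $x=(G-s_*)e^{-\alpha a/2}$. Equation (2) gives $x\le1\le e^x-1$, so the critical value of $a$ is $2\log(G-s_*)$ to first order. For overlapping groups, the threshold is still given by (2), with each distinct union counted once.

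### 4.3 Hierarchical patterns

Consider models with $s$ main effects chosen among $q$, and $t$ pairwise interactions among those $s$. If $q/s\to\infty$ and $s^2/t\to\infty$, Corollary 2 gives the minimax risk
$$(2+o(1))\big\{s\log(q/s)+t\log(s^2/t)\big\}.$$

Next, consider rooted subtrees with $s$ nodes in a $D$-ary tree of depth greater than $s$. Here $\log N=(s-1)\log D+O(s)$, so the minimax risk is $(2+o(1))s\log D$ as $s,D\to\infty$.

Each such subtree has $(D-1)s+1$ extensions by one node. If these are also candidates, Theorem 3 shows that a penalty $a|S|$ needs $a\ge(2-o(1))\log(sD)$ for consistency. Thus prediction is governed by Kraft's inequality and selection by its conditional version, and the two can differ.

## 5 Proofs

We use four standard facts.

* **(F1) Gaussian isoperimetry and concentration** [5]. A $1$-Lipschitz function of $g$ has the law of $f(z)$, where $z\sim N(0,1)$ and $f$ is nondecreasing and $1$-Lipschitz. It is $1$-sub-Gaussian about its mean. In particular, $\mathbb P(\|Pg\|\ge\sqrt d+t)\le e^{-t^2/2}$ for a projection $P$ of rank at most $d$.
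* **(F2) Transportation inequality** [21]. A law $\nu$ can be coupled with $N(v,I)$ at mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,N(v,I))$. On the line, the increasing coupling does this.
* **(F3) I-MMSE formula** [9]. For a bounded random vector $v$ independent of $g$, let $Y_s=\sqrt s\,v+g$ and $\mathrm{mmse}(s)=\mathbb E\|v-\mathbb E[v|Y_s]\|^2$. This function is nonincreasing, and the mutual information is $I(v;Y_s)=\frac12\int_0^s\mathrm{mmse}(u)\,du$.
* **(F4) Nets.** For $0<\gamma<1$, the unit sphere of a $d$-dimensional subspace with projection $P$ has a $\gamma$-net $V$ with $|V|\le(3/\gamma)^d$. It satisfies $\max_{e\in V}\langle e,w\rangle\ge(1-\gamma)\|Pw\|$ for all $w$.

### 5.1 Proof of Theorem 1

The upper bound follows from (F1). The lower bound rests on a one-dimensional coupling.

**Lemma 1.** Let $z\sim N(0,1)$ and $q\in(0,1]$. Define $\tau\ge0$ by $\mathbb P(|z|>\tau)=q$, and put $\xi=\operatorname{sign}(z)1\{|z|>\tau\}$. There is a function $z'$ of $z$, standard normal and independent of $\xi$, such that $c=z-z'-\xi\tau$ satisfies
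$$\mathbb Ec^2\le6q,\qquad \mathbb E|c|\le q(\tau+2).$$
Also, $\tau\le\sqrt{2\log(1/q)}\le\tau+2$.

*Proof.* On each interval where $\xi$ is constant, let $z'$ be the increasing transform of $z$ whose conditional law is $N(0,1)$.

Given $\xi\ne0$, the overshoot $|z|-\tau$ has density proportional to $e^{-\tau u-u^2/2}$ on $u>0$. It is therefore stochastically smaller than $|N(0,1)|$. Hence $\mathbb E[c^2\mid\xi\ne0]\le4$ and $\mathbb E[|c|\mid\xi\ne0]\le2$.

On $\{\xi=0\}$, (F2) gives
$$\mathbb E[c^2;\xi=0]\le2(1-q)\log\tfrac1{1-q}\le2q.$$
On this event $z'$ has the sign of $z$ and $|z'|\ge|z|$. By the overshoot bound,
$$\mathbb E[|c|;\xi=0]=(1-q)\mathbb E|z|-\mathbb E[|z|;\xi=0]=\mathbb E[|z|;\xi\ne0]-q\,\mathbb E|z|\le q\tau .$$

Finally, $q\le e^{-\tau^2/2}$, and integrating the density over $\tau\le|z|\le\tau+2$ gives $q\ge e^{-(\tau+2)^2/2}$. ∎

**Step 1: decoding a support.** Fix $\eta\in(0,1]$ and put $H=\log(N/\eta)$. Let $\pi$ give mass $\eta/N$ to each member of $\mathfrak M$ and mass $1-\eta$ to $\emptyset$.

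Start from $g_0=g$ and $S_0=\emptyset$. For $j=1,\dots,p$, let $q_j$ be the conditional probability that a set drawn from $\pi$ contains $j$, given that its intersection with $[j-1]$ is $S_{j-1}$.

If $q_j=0$, change nothing and set $\xi_j,c_j,\tau_j,u_j$ to zero. Otherwise $S_{j-1}\cup\{j\}$ lies in a member of $\mathfrak M$, so $\|P_{S_{j-1}}^\perp x_j\|\ge\sqrt\kappa$ by (A1). Put
$$u_j=\frac{P_{S_{j-1}}^\perp x_j}{\|P_{S_{j-1}}^\perp x_j\|},\qquad z_j=\langle u_j,g_{j-1}\rangle .$$
Apply Lemma 1 to $z_j$ and $q_j$ to obtain $\tau_j,\xi_j,z_j',c_j$. Set
$$g_j=g_{j-1}+(z_j'-z_j)u_j,$$
and obtain $S_j$ by adding $j$ to $S_{j-1}$ exactly when $\xi_j\ne0$.

By induction, $g_j$ is standard normal and independent of $(\xi_1,\dots,\xi_j)$. Indeed, given the earlier decisions, $u_j$ and $q_j$ are fixed and $g_{j-1}$ is standard normal. The step changes only its coordinate along $u_j$, and replaces it by a standard normal variable independent of $\xi_j$.

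Let $S=S_p$. Each sign vector with support $S$ has probability
$$\prod_{j\in S}\frac{q_j}2\prod_{j\notin S}(1-q_j)=2^{-|S|}\pi(S).$$
So $S$ has law $\pi$ and, given $S$, the signs $(\xi_j)_{j\in S}$ are independent and uniform. All of $q_j,\tau_j,u_j$ are functions of $S$, and $(u_j)_{j\in S}$ is an orthonormal basis of $\mathcal M_S$. Summing the steps,
$$g=g_p+v+\sum_{j=1}^pc_ju_j,\qquad v=\sum_{j\in S}\xi_j\tau_ju_j .$$

Let $e=v/\|v\|$, with $e=0$ if $v=0$. Since $e\in\mathcal M_S$ and $g_p$ is independent of $e$,
$$\mathbb E[Z;S\ne\emptyset]\ \ge\ \mathbb E\langle e,g\rangle\ \ge\ \mathbb E\|v\|-\sum_j\mathbb E|c_j\langle e,u_j\rangle|.\tag{3}$$

**Step 2: the main term.** Put $\Gamma=\sum_{j\notin S}\log\frac1{1-q_j}$. Then
$$\mathbb E\Gamma=\sum_j\mathbb E\Big[(1-q_j)\log\frac1{1-q_j}\Big]\le\sum_j\mathbb Eq_j=\mathbb E|S|\le\eta k .$$
On $\{S\ne\emptyset\}$ we have $\sum_{j\in S}\log(1/q_j)=H-\Gamma$. Since $\|v\|^2=\sum_{j\in S}\tau_j^2$, Lemma 1 gives on this event
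$$\sqrt{2H}-\sqrt{2\Gamma}-2\sqrt k\ \le\ \|v\|\ \le\ \sqrt{2H}.$$
By Cauchy–Schwarz, $\mathbb E[\sqrt{2\Gamma};S\ne\emptyset]\le\eta\sqrt{2k}$. Hence
$$\mathbb E\|v\|\ge\eta\big(\sqrt{2H}-(2+\sqrt2)\sqrt k\big).\tag{4}$$

**Step 3: the corrections.** Applying Lemma 1 conditionally on the earlier decisions,
$$\sum_j\mathbb Ec_j^2\le6\eta k,\qquad \sum_j\mathbb E|c_j|\le\mathbb E\sum_{j\in S}(\tau_j+2)\le\eta\big(\sqrt{2kH}+2k\big).$$

Put $b_j=\langle P_{S_{j-1}}^\perp e,x_j\rangle$, so that $|\langle e,u_j\rangle|\le|b_j|/\sqrt\kappa$. The projection $P_{S_{j-1}}^\perp$ deletes from $e$ the terms with index below $j$. Averaging over the signs of those terms has the same effect, so
$$b_j=\mathbb E\big[\langle e,x_j\rangle\mid S,\xi_j,\dots,\xi_p\big].$$

Let $\phi(u)=(|u|-\sqrt{L/K})_+^2$, a convex function. By (A2), any $K$ or fewer of the numbers $\langle e,x_j\rangle^2$ sum to at most $L$. So fewer than $K$ of them exceed $L/K$, and
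$$\sum_j\phi(\langle e,x_j\rangle)\le L\,1\{S\ne\emptyset\}.$$
For $K=\infty$ this bound is immediate. Jensen's inequality now gives $\sum_j\mathbb E\phi(b_j)\le L\eta$.

Using $|b_j|\le\sqrt{L/K}+\sqrt{\phi(b_j)}$, Cauchy–Schwarz and $K\ge k$,
$$\begin{aligned}\sum_j\mathbb E|c_j\langle e,u_j\rangle|&\le\eta\sqrt{\rho/K}\,\big(\sqrt{2kH}+2k\big)+\eta\sqrt{6\rho k}\\&\le\eta\big(\delta\sqrt{2H}+(2+\sqrt6)\sqrt{\rho k}\big).\end{aligned}\tag{5}$$

**Step 4: conclusion.** Since $4+\sqrt2+\sqrt6<8$, inequalities (3)–(5) give
$$\mathbb E[Z\mid S\ne\emptyset]\ge(1-\delta)\sqrt{2H}-8\sqrt{\rho k}.$$
The choice $\eta=1$ proves the bound on $\mathbb EZ$.

For $\eta\le1/2$, write $Z$ in law as $f(z)$, as in (F1). Let $z_\eta\ge0$ be the upper $\eta$-quantile of $z$. The event $\{S\ne\emptyset\}$ has probability $\eta$, so the overshoot bound gives
$$\mathbb E[Z\mid S\ne\emptyset]\le\mathbb E[f(z)\mid z>z_\eta]\le f(z_\eta)+1 .$$
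As $\mathbb P(Z\ge f(z_\eta))\ge\eta$, the proof is complete. ∎

### 5.2 Proof of Theorem 2

We first record a summation that is used twice. Suppose numbers $w_S\ge0$ and integers $d_S\ge1$ satisfy, for all integers $d,t\ge1$,
$$\#\{S:d_S=d,\ t-1\le w_S<t\}\le Q\,e^{(1+\epsilon/2)t/2+A_1d}.\tag{6}$$
Then, for $A$ large in terms of $A_1$ and $\epsilon$,
$$\sum_Se^{-(1+\epsilon)w_S/2-Ad_S}\le Q\sum_{d,t\ge1}e^{1-\epsilon t/4-(A-A_1)d}\le Q.\tag{7}$$

For $S\supsetneq S_*$, we have $\mathrm{GIC}(S)\le\mathrm{GIC}(S_*)$ exactly when $\|(P_S-P_{S_*})g\|^2\ge\Delta_S$. Ties have probability zero, so $\mathbb P(\widehat S\ne S_*)\ge P_{\rm over}$. The upper bound on $P_{\rm over}$ follows from the Chernoff bound $\mathbb P(\chi^2_d\ge\Delta)\le\epsilon^{-d/2}e^{-(1-\epsilon)\Delta/2}$.

For the lower bound, consider the columns $P_{S_*}^\perp x_j$, $j\notin S_*$, and the supports $S\setminus S_*$. The corresponding projections are $P_S-P_{S_*}$. These columns satisfy (A2). They also satisfy (A1), because $P_{S_*}^\perp X\theta=X(\theta+\theta')$ for some $\theta'$ supported in $S_*$. So Theorem 1 applies to every family of these supports.

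Suppose $P_{\rm over}<1/2$, and let $N_{d,t}\ge1$ supersets have $d_S=d$ and $t-1\le\Delta_S<t$. Their largest projection exceeds $\sqrt t$ with probability at most $P_{\rm over}$. Theorem 1 with $\eta\downarrow P_{\rm over}$ gives
$$(1-\delta)\sqrt{2\log(N_{d,t}/P_{\rm over})}\le\sqrt t+9\sqrt{\rho d}.$$
By (A3), $\delta\le\sqrt{\rho/A}$. For large $A$, squaring gives (6) with $w_S=\Delta_S$, $Q=P_{\rm over}$ and $A_1=A_1(\epsilon,\rho)$. Then (7) is the claimed bound.

For the last statement, apply (F1) to the spaces $\mathcal M_S+\mathbb R\mu$. With probability at least $1-\eta$, the projection of $g$ onto each has length at most $\omega$. On this event, for $S\not\supseteq S_*$ and $b=\|P_S^\perp\mu\|$,
$$\mathrm{GIC}(S)-\mathrm{GIC}(S_*)\ge b^2-2b\omega-\omega^2-\mathrm{pen}(S_*)>0.\qquad∎$$

### 5.3 Proof of Theorem 3

If $\limsup\alpha<1$, fix $\epsilon$ with $\limsup\alpha<1-3\epsilon$. Eventually $Ad_S\le\epsilon\Delta_S/2$ for all $S$. Theorem 2 and (2) then give $P_{\rm over}\le e^{-\epsilon\min_S\Delta_S/2}\to0$.

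If $\liminf\alpha>1$, fix $1<t<t'<\liminf\alpha$. Eventually there is an integer $D$ such that at least $e^{tD/2}$ supersets have $D-1\le\Delta_S<D$. Otherwise, along a subsequence,
$$1\le\sum_Se^{-t'\Delta_S/2}\le\sum_{D>\min_S\Delta_S}e^{tD/2-t'(D-1)/2}\to0 .$$

Let $\mathcal F$ consist of exactly $\lceil e^{tD/2}\rceil$ of these supersets. Then $D\to\infty$ and $\max_{\mathcal F}d_S=o(D)$. By Theorem 1, applied as in Section 5.2, and by (F1),
$$\max_{S\in\mathcal F}\|(P_S-P_{S_*})g\|^2=(t+o_P(1))D .$$
This exceeds $D$ with probability tending to one, so $P_{\rm over}\to1$. ∎

### 5.4 Proof of Theorem 4

We take the best fit to pure noise as a prior. The final step, from a small divergence to a large Bayes risk, is familiar from all-or-nothing phenomena [17].

Choose $\beta\in(0,1/9)$ with $(1-9\beta)^{-1}\le1+\epsilon/2$, and put $\gamma=\beta^3$. By (A3) we may assume $\delta\le\gamma$.

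Let $\mathcal F\subseteq\mathfrak M$ consist of sets of size $d$, and put $H=\log|\mathcal F|$. Suppose $H\ge A_1d$, where $A_1=A_1(\epsilon,\rho)$ is large enough to ensure
$$8\sqrt{\rho d}\le\gamma\sqrt{2H},\qquad d\log(3/\gamma)\le\gamma H.$$
We claim that every estimator satisfies
$$\max_{S\in\mathcal F}r_{\tilde\mu}(S)\ge2(1-9\beta)H.\tag{8}$$

Take $\gamma$-nets of the unit spheres of the spaces $\mathcal M_S$, $S\in\mathcal F$. Let $V$ be their union, multiplied by $\sqrt{2H}$, and let $v=v(g)$ maximize $\langle v,g\rangle$ over $V$. By (F4) and Theorem 1,
$$\log|V|\le(1+\gamma)H,\qquad \mathbb E\langle v,g\rangle\ge2(1-3\gamma)H .$$
Since $I(v;g)\le\log|V|$ and $\|v\|^2=2H$,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(g\mid v)\,\|\,N(v,I)\big)=I(v;g)-\mathbb E\langle v,g\rangle+H\le7\gamma H .$$
Apply (F2) conditionally on $v$. This gives a standard normal vector $g'$, independent of $v$, with
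$$\mathbb E\|g-v-g'\|^2\le14\gamma H.$$

Let $g''$ be another standard normal vector, independent of everything else. For $0<s<1$, put
$$Y_s=\sqrt s\,(v+g')+\sqrt{1-s}\,g''.$$
This is $\sqrt s\,v$ plus independent standard noise, whereas $\sqrt s\,g+\sqrt{1-s}\,g''$ is standard normal. Joint convexity of the divergence gives
$$D(s):=\mathrm{KL}\big(\mathrm{law}(Y_s)\,\|\,N(0,I)\big)\le\frac{s\,\mathbb E\|g-v-g'\|^2}{2(1-s)}\le\frac{7\gamma H}{1-s}.$$

On the other hand, by (F3),
$$D(s)=sH-I(v;Y_s)=\frac12\int_0^s\big(2H-\mathrm{mmse}(u)\big)\,du .$$
The integrand is nonnegative and nondecreasing. Take $s=1-\beta$ and restrict the integral to $[1-2\beta,1-\beta]$. This yields
$$2H-\mathrm{mmse}(1-2\beta)\le14\gamma H/\beta^2=14\beta H .$$
The prior $\mu=\sqrt{1-2\beta}\,v$ is supported on the models of $\mathcal F$. Its Bayes risk is $(1-2\beta)\,\mathrm{mmse}(1-2\beta)\ge2(1-9\beta)H$, which proves (8).

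Now take $\mathcal F=\{S:|S|=d,\ t-1\le r_{\tilde\mu}(S)<t\}$, if it is nonempty. Either $H<A_1d$, or (8) gives $H\le(1+\epsilon/2)t/2$. Hence (6) holds with $Q=1$, $d_S=|S|$ and $w_S=r_{\tilde\mu}(S)$, and (7) finishes the proof. ∎

### 5.5 Proof of Theorem 5

Put $\gamma=\epsilon^2/50$, $m=\lceil\rho/\gamma^2\rceil$ and $B=\log(4em)$. Assume $A\ge\max\{m,\,9B/\gamma^2\}$.

The next lemma says that the signal captured by any model is almost entirely captured by a submodel from a short deterministic list. Its counting argument is in the spirit of Kleitman and Winston [14].

**Lemma 2.** For each $\mu$ there is a family $\mathcal T\subseteq\mathfrak M^\downarrow$, with at most $(2em)^t$ sets of each size $t$, such that every $U\in\mathfrak M^\downarrow$ contains some $T\in\mathcal T$ with
$$\|(P_U-P_T)\mu\|\le\gamma\|P_T^\perp\mu\| .$$

*Proof.* Given $U$, start from $T=\emptyset$. Put $z_j=\langle x_j,P_T^\perp\mu\rangle$, and list the indices outside $T$ by decreasing $|z_j|$, breaking ties by index. Suppose that, for some $i\ge1$, the first $mi$ positions contain at least $i$ elements of $U$. Take the least such $i$, add the first $i$ of these elements to $T$, and repeat with the new $T$. Stop when no such $i$ exists.

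Let $\mathcal T$ collect the final sets as $U$ varies. Each list depends only on $\mu$ and the current $T$. A final set of size $t$ is therefore determined by a composition of $t$ into round sizes $i$ and, for each round, an $i$-subset of $[mi]$. There are at most $2^t$ compositions, and $\binom{mi}i\le(em)^i$. This proves the count.

At termination, the $i$th element of $U\setminus T$ in the list comes after position $mi$. Its $z_j^2$ is at most the average over positions $m(i-1)+1,\dots,mi$. Also $z_j=0$ on $T$, and $m|U|\le K$. By (A1) and then (A2),
$$\|(P_U-P_T)\mu\|^2=\|P_UP_T^\perp\mu\|^2\le\frac1\kappa\sum_{j\in U}z_j^2\le\frac L{\kappa m}\|P_T^\perp\mu\|^2.\qquad∎$$

**Step 1: a conditional Kraft inequality.** Let $w_S=\pi_Se^{-A|S|}$. For $T\in\mathfrak M^\downarrow$, Hölder's inequality gives
$$\sum_{U\in\mathfrak M^\downarrow:\,U\supseteq T}e^{-\ell(U)}=\sum_{S\in\mathfrak M:\,S\supseteq T}w_S2^{|S\setminus T|}\le\sum_{S\in\mathfrak M:\,S\supseteq T}w_S^{1-1/A}\pi_S^{1/A}\le e^{-(1-1/A)\ell(T)}.$$
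For $T\in\mathcal T$ and $T\subseteq U\in\mathfrak M^\downarrow$, define
$$x(T,U)=\ell(U)-\ell(T)+\ell(T)/A+B|T|.$$
Then $\sum_{T,U}e^{-x(T,U)}\le\sum_{T\in\mathcal T}e^{-B|T|}\le2$.

**Step 2: the noise.** Let $Q_T$ be the projection onto $\mathcal M_T+\mathbb R\mu$. Let $\zeta\ge0$ be the smallest number such that, for all these pairs,
$$\begin{aligned}\|(P_U-P_T)g\|&\le\sqrt{|U|}+\sqrt{2x(T,U)}+\zeta,\\ \|Q_Tg\|&\le\sqrt{|T|}+\sqrt{2B|T|}+\zeta .\end{aligned}$$
By (F1), $\mathbb P(\zeta>1+t)\le4e^{-t^2/2}$, so $\mathbb E\zeta^2$ is bounded by a universal constant.

We have $|T|\le|U|\le\ell(U)/A$ and $1+\sqrt{2+2B}\le3\sqrt B\le\gamma\sqrt A$. Therefore
$$\begin{aligned}\|(P_U-P_T)g\|&\le\sqrt{2(\ell(U)-\ell(T))}+\gamma\sqrt{\ell(U)}+\zeta,\\ \|Q_Tg\|&\le\gamma\sqrt{\ell(U)}+\zeta.\end{aligned}\tag{9}$$

**Step 3: comparison with the submodel.** Let $U=\widehat S$, and let $T$ be given by Lemma 2. Put
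$$R^2=\|P_T^\perp\mu\|^2+\mathrm{pen}(U),\qquad \omega=\gamma R+\zeta,\qquad W=\|(P_U-P_T)y\| .$$
Since $\mathrm{GIC}(U)\le\mathrm{GIC}(T)$, we have $W^2\ge2(1+\epsilon)(\ell(U)-\ell(T))$. Lemma 2 and (9) then give
$$W\le\frac W{\sqrt{1+\epsilon}}+2\omega,$$
so $W\le8\omega/\epsilon$.

From $\hat\mu-\mu=(P_U-P_T)y+P_Tg-P_T^\perp\mu$ we get
$$\|\hat\mu-\mu\|\le R+9\omega/\epsilon .$$
Moreover,
$$\begin{aligned}\mathrm{GIC}(U)-\|g\|^2&=R^2+2\langle P_T^\perp\mu,g\rangle-\|P_Tg\|^2-W^2\\&\ge R^2-2R\omega-65\omega^2/\epsilon^2 .\end{aligned}$$

**Step 4: conclusion.** Combining the last two bounds, and using $\omega^2\le2\gamma^2R^2+2\zeta^2$,
$$\begin{aligned}(1+\epsilon)\big(\mathrm{GIC}(U)-\|g\|^2\big)-\|\hat\mu-\mu\|^2&\ge\epsilon R^2-\frac{22R\omega}\epsilon-\frac{211\omega^2}{\epsilon^2}\\&\ge\frac\epsilon2R^2-\frac{500\omega^2}{\epsilon^3}\ \ge\ -\frac{1000\zeta^2}{\epsilon^3}.\end{aligned}$$
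For every fixed $S\in\mathfrak M^\downarrow$, we have $\mathrm{GIC}(U)\le\mathrm{GIC}(S)$ and
$$\mathbb E\big[\mathrm{GIC}(S)-\|g\|^2\big]\le\|P_S^\perp\mu\|^2+\mathrm{pen}(S).$$
Taking expectations proves the theorem, provided also $A\ge1000\,\mathbb E\zeta^2/\epsilon^3$. ∎

### 5.6 Proof of Corollary 3

Let $z\sim N(0,I_p)$ and $w=\mathbb E\max_{S\in\mathfrak M}\|z_S\|$. Theorem 1 for the identity design gives $w\ge\sqrt{2\log N}-8\sqrt k$. Also $w\ge\sqrt{k/2}$, so $w^2$ is at least a universal multiple of $k+\log N$.

Let $V$ be a maximal $1/2$-separated set of unit vectors supported in members of $\mathfrak M$. Every such unit vector differs from a point of $V$ by a vector of length at most $1/2$, supported in a union of two members. Hence
$$w\le\sqrt{2\log|V|}+w/\sqrt2,$$
and $\log|V|$ is at least a universal multiple of $k+\log N$.

The means $tXv$, $v\in V$, have pairwise distances between $t\sqrt\kappa/2$ and $2t\sqrt L$. Choose $t^2$ to be a small multiple of $L^{-1}\log|V|$. Fano's inequality, or the two-point bound when $|V|$ is bounded, gives the result. ∎

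### 5.7 Proof of Theorem 6

**Step 1: reduction to projections.** Multiply row $i$ of $X$ by $\sqrt{b''(\vartheta_i)}$. This changes $\rho$ and $h$ by bounded factors, because $h$ is the largest value of $\|u\|_\infty^2/\|u\|^2$ on the model spaces. From now on, $X$ and the projections refer to the weighted design.

Put $z_i=(y_i-b'(\vartheta_i))/\sqrt{b''(\vartheta_i)}$. These variables are independent and standardized, with uniformly bounded exponential moments near zero. With $u=X(\theta-\theta^*)$, the log-likelihood ratio is $\langle u,z\rangle-\psi(u)$, where
$$\psi(u)=\log\mathbb Ee^{\langle u,z\rangle}=\tfrac12\|u\|^2\big(1+O(\|u\|_\infty)\big)\tag{10}$$
for small $\|u\|_\infty$.

Let $\Lambda_S$ be twice its supremum over $\mathcal M_S$. If $\sqrt h\,\|P_Sz\|$ is small, the log-likelihood ratio is negative on the sphere of radius $3\|P_Sz\|$ in $\mathcal M_S$. By concavity its maximum lies inside this sphere, so
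$$\Lambda_S=\|P_Sz\|^2+O\big(\sqrt h\,\|P_Sz\|^3\big).$$

Put $R_S=\|(P_S-P_{S_*})z\|$, and note that $\|P_{S_*}z\|^2=O_P(|S_*|)$. For any fixed $C$, the assumption on $h$ gives
$$\Lambda_S-\Lambda_{S_*}=R_S^2+o_P(\Delta_S),\tag{11}$$
uniformly over the supersets with $R_S^2\le C\Delta_S$.

**Step 2: below the threshold.** Fix $\limsup\alpha<t<1$. Use (10) and the Chernoff bound on nets whose mesh tends to zero slowly. Since $d_S=o(\Delta_S)$, this gives, uniformly in $S$,
$$\mathbb P(R_S^2>t\Delta_S)\le e^{-(t-o(1))\Delta_S/2}.$$
By (2), these probabilities sum to $o(1)$. Then (11) gives $P_{\rm over}\to0$.

**Step 3: above the threshold.** Take $t$, $D$ and $\mathcal F$ from Section 5.3, and put $H=\log|\mathcal F|\sim tD/2$. Take nets of the unit spheres of the ranges of $P_S-P_{S_*}$, $S\in\mathcal F$, with mesh tending to zero slowly. Let $V$ be their union, multiplied by $\sqrt{2H}$. Then
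$$\log|V|\le(1+o(1))H,\qquad \nu:=\max_{v\in V}\|v\|_\infty\le\sqrt{2hH}\to0 .$$
For $G(w)=\max_{v\in V}\langle v,w\rangle$, Theorem 1 gives $\mathbb EG(g)=(2+o(1))H$.

We transfer this to $z$ by a standard interpolation, as in [6]. Choose $\beta\to\infty$ with $\beta^2\nu\to0$, and let
$$F(w)=\beta^{-1}\log\sum_{v\in V}e^{\beta\langle v,w\rangle}.$$
Then $0\le F-G\le\beta^{-1}\log|V|=o(H)$.

Let $m_i(w)$ be the average of $|v_i|^3$ under weights proportional to $e^{\beta\langle v,w\rangle}$. We have
$$|\partial_i^3F|\le8\beta^2m_i,\qquad \sum_im_i\le2\nu H.$$
Changing $w_i$ by $r$ changes $m_i$ by a factor of at most $e^{2\beta\nu|r|}$.

Put $w=\sqrt s\,z+\sqrt{1-s}\,g$, with $g$ independent of $z$, and let $\dot w$ be its derivative in $s$. Let $w^{(i)}$ be $w$ with coordinate $i$ set to zero. Expand $\partial_iF$ in that coordinate around $w^{(i)}$. The first two terms vanish in expectation, since $\mathbb E\dot w_i=\mathbb E\dot w_iw_i=0$. By independence,
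$$\begin{aligned}|\mathbb E\,\dot w_i\,\partial_iF(w)|&\le4\beta^2\,\mathbb E\big[|\dot w_i|w_i^2e^{2\beta\nu|w_i|}\big]\,\mathbb Em_i(w^{(i)})\\&\le C\beta^2\big(s^{-1/2}+(1-s)^{-1/2}\big)\,\mathbb Em_i(w).\end{aligned}$$
The second line uses $\mathbb Em_i(w)\ge\mathbb Em_i(w^{(i)})\,\mathbb Ee^{-2\beta\nu|w_i|}$. Summing over $i$ and integrating over $s$,
$$|\mathbb EF(z)-\mathbb EF(g)|=O(\beta^2\nu H)=o(H).$$

Thus $\mathbb EG(z)=(2+o(1))H$. By (10), also $\mathbb Ee^{G(z)}\le e^{(2+o(1))H}$, which implies $\mathbb E(G(z)-2H)_+=o(H)$. Together these give $G(z)/(2H)\to1$ in probability.

By (F4), $\max_{S\in\mathcal F}R_S^2=(t+o_P(1))D$. Since $t>1$ and $D-1\le\Delta_S<D$ on $\mathcal F$, equation (11) gives $P_{\rm over}\to1$. ∎
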